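# Instance-Optimal PAC-Bayesian Risk Certificates for Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive methods such as SimCLR compare each sample with the other members of its batch, which makes the terms of the empirical loss dependent. Existing PAC-Bayesian risk certificates pay for this dependence with worst-case constants, exponential in the inverse temperature or growing with the batch size. We prove a certificate that replaces these constants by statistics of the observed embeddings: a variance, and hub scores that measure how much one more negative sample can raise the loss of a batch. It holds for all data distributions, temperatures and posteriors, and needs only three batches. We then compare it with all valid certificates, one embedding distribution at a time. Given sufficiently many batches, its width is optimal up to a universal factor and the usual PAC-Bayes term for independent samples. In the large-batch limit, it attains the exact optimal constant.

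## 1 Introduction

Many large models are pretrained on unlabeled data by contrastive learning. An encoder is trained to place two augmented views of one input closer to each other than to views of other inputs. In SimCLR [2], those other inputs are the remaining members of a batch of size $m$, and similarities are divided by a temperature $\tau$. A *risk certificate* is a number, computed from the $n$ training pairs, that bounds the population loss with prescribed confidence.

Much of the generalization theory treats negative samples as fresh data. This is the case for Arora et al. [3] and the later analyses [4, 5]. Li et al. [6] share negatives across anchors but draw them independently of the positive pairs. Hieu and Ledent [7] handle reused samples in supervised contrastive learning through U-statistics. PAC-Bayes bounds were brought to contrastive learning by Nozawa et al. [8], and Wasserer et al. [9] study them for joint-embedding losses and downstream transfer.

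The closest work is that of van Elst and Ghoshdastidar [1], who certify the SimCLR loss with its in-batch negatives. With the constant from their bounded-difference lemma, their first certificate is

$$
L(Q)\le \widehat L_S(Q)+C_0\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2n/\delta)}{2(n-1)}},\qquad C_0=\frac4\tau+(m-1)\log\frac{m-1+e^{2/\tau}}{m}. \tag{1}
$$

Their second certificate adds to each softmax denominator a term that does not shrink with $n$. Both weaken at low temperature. For $m=250$ and $\tau=0.2$ one has $C_0\approx1138$, and the CIFAR-10 certificates reported in [1] are $43.8$ and $6.2$ for a test loss of $2.7$. A constant encoder has loss $\log 250\approx5.5$.

General variance-sensitive inequalities remove only part of this cost. The bound of Tolstikhin and Seldin [10], applied to whole batches, has a remainder proportional to $m/n$. The empirical Bernstein inequality of Maurer and Pontil [11] has a remainder governed by worst-case first and second differences. The variance term of Kuzborskij and Szepesvári [12] involves the unknown distribution.

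| | PAC-Bayesian | Fully empirical | Adapts to variance | No worst-case sensitivity |
|---|:-:|:-:|:-:|:-:|
| Certificate (1) from [1] | ✓ | ✓ | × | × |
| [10], applied to batches | ✓ | ✓ | ✓ | × |
| Maurer and Pontil [11] | × | ✓ | ✓ | × |
| Kuzborskij and Szepesvári [12] | ✓ | × | ✓ | ✓ |
| Theorem 1 | ✓ | ✓ | ✓ | ✓ |

*Table 1: Bounds that apply to in-batch negatives. Worst-case sensitivity means an a priori bound on the effect of one pair on the total loss of its batch.*

### Motivation and contributions

The constant $C_0$ allows every sample to be a *hub*, that is, a point close to many others at once [13]. Whether an embedding leaves room for hubs can be checked on the data. We show that such a check suffices and that the resulting penalty is necessary.

- Theorem 1 is a fully empirical certificate with explicit constants. The only a priori quantity in it that depends on $m$ or $\tau$ is the range of a single loss term, which is at most $2/\tau+\log m$.
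- Theorem 2 gives finite-sample upper and lower bounds for every embedding distribution. They match up to universal constants and the width one would have with independent tuples. The lower bound applies to any valid certificate, whatever its form.
- Theorem 3 shows that the leading constant is exactly optimal as $m\to\infty$, even when $m$ is proportional to $n$.

The proof of Theorem 1 follows Marton's transportation method [14], [15, Ch. 8]. Our variance statistic is related to the replacement estimator of [11]. The lower bounds combine local perturbations, as in [16], with the second-moment method for a planted signal [17]. A related lower bound for selection among Bernoulli losses appears in [19].

Section 2 fixes notation and Section 3 contains the results and proofs. Section 4 explains how to evaluate the certificate, and Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 SimCLR framework

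**Data and representations.** The sample $S$ consists of $n$ i.i.d. positive pairs $(x_i,x_i^+)$. An encoder $f:\mathcal X\to\mathbb S^{d-1}$ maps them to i.i.d. points $z_i=(f(x_i),f(x_i^+))$ of $\mathcal Z=(\mathbb S^{d-1})^2$, with law $\mu_f$. Throughout, $k=m-1\ge1$. We write $\operatorname{avg}$ for a uniform average, $z_J=(z_j)_{j\in J}$, $I-i=I\setminus\{i\}$, and $X+y$ for the list $X$ with $y$ appended. The symbol $\lesssim$ hides universal constants only.

**Contrastive loss.** For $z=(z^1,z^2)$ and $y$ in $\mathcal Z$, and a view $v\in\{1,2\}$ that we suppress in $w$ and $Z$, let

$$
w(z,y)=e^{(\langle z^v,y^v\rangle-\langle z^1,z^2\rangle)/\tau},\qquad Z(z,X)=1+\sum_{y\in X}w(z,y),\qquad \ell(z,X)=\operatorname{avg}_v\log Z(z,X).
$$

This is the symmetrized loss of [1]. With at most $k$ negatives,

$$
0\le\ell\le B:=\log(1+ke^{2/\tau}).
$$

The population loss is $L(\mu)=\mathbb E\,\ell(z,X)$ for $(z,X)\sim\mu\otimes\mu^k$, and $L(f)=L(\mu_f)$.

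**Batches.** Independently of the data, split $\{1,\dots,n\}$ into at least three *blocks* of equal size $N\ge m$. A *batch* is any $m$-element subset of a block. Define

$$
\widehat L_S(f)=\frac1n\sum_{i=1}^n\operatorname{avg}_{I\ni i}\ell(z_i,z_{I-i}),
$$

where $I$ runs over the batches containing $i$. For $N=m$ this is the empirical loss of [1]. Larger $N$ averages that loss over reshufflings within blocks.

For each block, fix two disjoint sets of indices outside it, each of size at least $n/3$. Let $G_i$ be the block of $i$, and let $T_i,T_i'$ be the two sets attached to that block.

### 2.2 PAC-Bayes theory

A prior $P$ on encoders is chosen independently of $S$, whereas a posterior $Q$ may depend on $S$. For a statistic $F(f)$ we write $F(Q)=\mathbb E_{f\sim Q}F(f)$. We use the following standard facts (see, e.g., [15]).

- **(F1)** $\mathbb E_QF\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ for bounded $F$.
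- **(F2)** KL is convex and obeys the chain rule. The divergence from a product measure is at least the sum of the divergences of the marginals.
- **(F3)** $\int(\sqrt\alpha-\sqrt\beta)^2\le\mathrm{KL}(\alpha\|\beta)$ for probability densities $\alpha,\beta$.
- **(F4)** (Efron–Stein) For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_i\mathbb E(F^{(i)}-F)_+^2$, where $F^{(i)}$ has its $i$-th argument resampled.
- **(F5)** The average $\hat u$ of $r$ i.i.d. variables in $[0,1]$ with mean $\bar u$ satisfies $\mathbb P(\hat u\le\bar u-s)\le e^{-rs^2/(2\bar u)}$ for $s>0$.

## 3 Instance-Optimal Risk Certificates

### 3.1 Empirical Certificate for the Contrastive Loss

Let $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=1+\log u$ for $u>1$. This function is increasing and concave, and $\log(1+u)\le\varphi(u)\le2\log(1+u)$ for $u\ge0$. Hence

$$
g(z,y,X)=\operatorname{avg}_v\varphi\big(w(z,y)/Z(z,X)\big)
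$$

is within a factor of two of the increase in $\ell(z,X)$ caused by one more negative $y$. Define the *replacement score*

$$
D_i(y)=\operatorname{avg}_{I\ni i}\Big[\ell(y,z_{I-i})-\ell(z_i,z_{I-i})+\sum_{j\in I-i}\operatorname{avg}_v\varphi\Big(\frac{w(z_j,y)-w(z_j,z_i)}{Z(z_j,z_{I-j})}\Big)\Big]
$$

and the *hub scores*, with anchors inside and outside the block,

$$
H_i(y)=\operatorname{avg}_{I\ni i}\sum_{j\in I-i}g(z_j,y,z_{I-j}),\qquad H_i'(y)=\operatorname{avg}_{l\in T_i}\operatorname{avg}_{I\ni i}\sum_{j\in I-i}g(z_l,y,z_{I-j}).
$$

The certificate uses three statistics of $(f,S)$:

$$
\widehat V=\frac1n\sum_i\operatorname{avg}_{l\in T_i}D_i(z_l)_+^2,\qquad \widehat W=\frac1n\sum_i\operatorname{avg}_{l\in T_i'}H_i'(z_l)^2,\qquad \widehat H=\max_{i,\;y\in\mathcal Z}\max\{H_i(y),H_i'(y)\}.
$$

**Theorem 1 (Empirical PAC-Bayes certificate).** *Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, for all posteriors $Q$ and all $h\in\{B,2B,4B,\dots\}$,*

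$$
L(Q)\le\widehat L_S(Q)+\sqrt{2\widehat V(Q)\,\epsilon}+\big(8B^2\widehat W(Q)\,\epsilon^3\big)^{1/4}+6(B+h)\,\epsilon+B\,Q(\widehat H>h), \tag{2}
$$

*where $\epsilon=\big(\mathrm{KL}(Q\|P)+\log(4n/\delta)\big)/n$.*

**Remark 1.** By the AM–GM inequality, the term containing $\widehat W$ is at most $\sqrt{\widehat W(Q)\epsilon/2}+B\epsilon$.

**Remark 2.** The proof uses only $w\ge0$, $\ell\le B$ and $B\ge\log2$. It therefore also covers the original loss of [2]: sum $w(z,y)$ over both views of $y$ and take $B=\log(1+2ke^{2/\tau})$.

We prove Theorem 1 through four lemmas, in which $f$ is fixed and $\mu=\mu_f$. The first is a variant of Marton's coupling. It converts any law of the sample into $\mu^N$ using replacements proposed from $\mu$ itself.

**Lemma 1 (coupling).** *Let $z\sim\Pi$ on $\mathcal Z^N$, with $\mathrm{KL}(\Pi\|\mu^N)<\infty$. There are functions $p_i(y)=p_i(z,y)\in[0,1]$ such that*

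$$
\sum_i\mathbb E\int p_i^2\,d\mu\le2\,\mathrm{KL}(\Pi\|\mu^N)
$$

*and the following holds. Draw $(y_i)\sim\mu^N$ independently of $z$, and replace each $z_i$ by $y_i$ with probability $p_i(y_i)$, using independent coins. The resulting sample $z^*$ has law $\mu^N$.*

*Proof.* First let $N=1$ and $\rho=d\Pi/d\mu$. Put $p(y)=(1-\rho(y)/\rho(z))_+$. The $\mu$-density of $z^*$ at $y$ is

$$
\rho(y)+\int\big[(\rho(z)-\rho(y))_+-(\rho(y)-\rho(z))_+\big]\mu(dz)=1.
$$

Let $a,b$ be the values of $\rho$ at two independent draws from $\mu$. Then $\mathbb E\int p^2d\mu=\mathbb E[(a-b)^2/a;\ a>b]$. Set $\chi(a)=a-1$ for $a\le1$ and $\chi(a)=\log a$ for $a>1$. For $a>b\ge0$ we claim that

$$
\frac{(a-b)^2}{a}\le(a-b)\big(\chi(a)-\chi(b)\big)+\tfrac14(1-b)_+^3 .
$$

If $a\ge1$, this holds because $\chi'\ge1/a$ on $[0,a]$. If $a<1$, the left side minus the first term on the right equals $(1-b/a)(a-b)(1-a)$, which is at most $(1-b)\cdot(1-b)^2/4$.

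Since $\mathbb Ea=1$, taking expectations on $\{a>b\}$ gives

$$
\mathbb E\int p^2d\mu\le\mathbb E\big[(a-1)\chi(a)+\tfrac14(1-a)_+^3\big]\le2\,\mathbb E[a\log a-a+1]=2\,\mathrm{KL}(\Pi\|\mu).
$$

The second inequality holds pointwise. For $a\ge1$ it reads $(a+1)\log a\ge2(a-1)$. For $a<1$ it follows from $a\log a-a+1=\sum_{j\ge2}(1-a)^j/(j(j-1))$.

For general $N$, define $p_i$ in the same way from the conditional density of $z_i$ given $z_{<i}$. Given $z_{<i}$, $y_{<i}$ and the first $i-1$ coins, $z_i^*$ has law $\mu$. Hence $z^*\sim\mu^N$, and the costs add by the chain rule. ∎

The second lemma bounds the effect of many simultaneous replacements.

**Lemma 2 (replacement inequality).** *Let $z^*$ be obtained from $z\in\mathcal Z^n$ by replacing $z_i$ with $y_i$ for $i\in A$. Put*

$$
e_i(y)=\operatorname{avg}_{I\ni i}\big[\ell(y,z^*_{I-i})-\ell(y,z_{I-i})\big],\qquad r_{ji}=\operatorname{avg}_{I\ni i}\mathbb I_{\{j\in I-i\}}\operatorname{avg}_v\frac{w(z_j,z_i)}{Z(z_j,z_{I-j})}.
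$$

*Then*

$$
n\big(\widehat L(z^*)-\widehat L(z)\big)\le\sum_{i\in A}\big[D_i(y_i)+e_i(y_i)\big]+\sum_{i,j\in A,\ i\ne j}r_{ji}, \tag{3}
$$

$$
e_j(y)\le\operatorname{avg}_{I\ni j}\sum_{i\in A\cap(I-j)}g(y,y_i,z_{I-j}). \tag{4}
$$

*Proof.* Let real numbers $u_i$ have positive parts summing to $a$ and negative parts summing to $b<1$. Then

$$
\log\Big(1+\sum_iu_i\Big)=\log(1+a-b)\le\varphi(a)-b\le\sum_i\varphi(u_i). \tag{5}
$$

The first inequality uses $\log(1+x)\le x$ if $a\le1$, and $\log(a+1-b)\le\log a+(1-b)/a$ if $a>1$. The second uses subadditivity of $\varphi$ on $[0,\infty)$. Applying (5) to $Z(y,z^*_{I-j})/Z(y,z_{I-j})$ and using monotonicity of $\varphi$ gives (4).

For (3), fix a batch $I$ and a view. Write $Z_j=Z(z_j,z_{I-j})$ and $u_{ji}=(w(z_j,y_i)-w(z_j,z_i))/Z_j$. In the sums below, $i$ runs over $A\cap(I-j)$.

If $j\in I\setminus A$, then by (5) the loss of anchor $j$ increases by at most $\sum_i\varphi(u_{ji})$. If $j\in I\cap A$, it increases by $\log Z(y_j,z^*_{I-j})-\log Z_j$, and we add to this the nonnegative quantity $\sum_i[\varphi(u_{ji})+w(z_j,z_i)/Z_j]$. Now sum over $j\in I$ and over all batches, average over views, and divide by the number of batches containing a given index. This gives (3). ∎

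The third lemma replaces an integral against $\mu$ by an average over other blocks.

**Lemma 3 (estimation on other blocks).** *Let $z\sim\Pi$ on $\mathcal Z^n$ with $\mathrm{KL}(\Pi\|\mu^n)=n\kappa$, and let $|T|\ge n/3$. Suppose that $q(y)=q(z_{T^c},y)\in[0,R]$ for all $y$, almost surely. Then*

$$
\Big(\mathbb E\int q^2d\mu\Big)^{1/2}\le\big(\mathbb E\operatorname{avg}_{l\in T}q(z_l)^2\big)^{1/2}+R\sqrt{3\kappa}.
$$

*Proof.* Let $\alpha$ be the law of $(z_{T^c},z_l)$ with $l$ uniform in $T$, and let $\beta=\Pi_{T^c}\otimes\mu$. By (F2), applied conditionally on $z_{T^c}$, we have $\mathrm{KL}(\alpha\|\beta)\le n\kappa/|T|\le3\kappa$. In terms of densities, $\|q\sqrt\beta\|_2\le\|q\sqrt\alpha\|_2+R\|\sqrt\alpha-\sqrt\beta\|_2$. Apply (F3). ∎

**Lemma 4 (bound under a change of measure).** *Let $h>0$ and $R=B+h$. If $\Pi(\widehat H\le h)=1$ and $\mathrm{KL}(\Pi\|\mu^n)=n\kappa<\infty$, then*

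$$
L(\mu)-\mathbb E_\Pi\widehat L\le\sqrt{2\kappa\,\mathbb E_\Pi\widehat V}+\big(8B^2\kappa^3\,\mathbb E_\Pi\widehat W\big)^{1/4}+5R\kappa .
$$

*Proof.* For a family $q=(q_i)$ of random functions on $\mathcal Z$, define

$$
\|q\|^2=\frac1n\sum_i\mathbb E\int q_i^2\,d\mu,\qquad\|q\|_T^2=\frac1n\sum_i\mathbb E\operatorname{avg}_{l\in T_i}q_i(z_l)^2 .
$$

Apply Lemma 1 to the marginal of $\Pi$ on each block, and let $A$ be the set of replaced indices. Then $\|p\|\le\sqrt{2\kappa}$ by (F2). Also $\mathbb E\widehat L(z^*)=L(\mu)$, because each block of $z^*$ has law $\mu^N$.

Given $z$, the pairs $(y_i,\mathbb I_{\{i\in A\}})$ are independent, and the function $e_i$ does not involve the $i$-th pair. Put $\Delta_i(y)=\mathbb E[e_i(y)\mid z]$ and $\bar p_i=\int p_i\,d\mu$. Taking expectations in (3) and applying Cauchy–Schwarz yields

$$
L(\mu)-\mathbb E\widehat L\le\|p\|\,\|(D+\Delta)_+\|+\frac1n\mathbb E\sum_{i\ne j}r_{ji}\bar p_i\bar p_j . \tag{6}
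$$

We have $\sum_ir_{ji}\le1$ and $\sum_jr_{ji}=H_i(z_i)\le h$. Since $2\bar p_i\bar p_j\le\sqrt h\,\bar p_j^2+\bar p_i^2/\sqrt h$, the last term of (6) is at most $\sqrt h\,\|p\|^2\le2\sqrt h\,\kappa$.

The function $D_i+\Delta_i$ is determined by $z_{G_i}$ and is at most $B+H_i\le R$. Lemma 3 and Minkowski's inequality give

$$
\|(D+\Delta)_+\|\le(\mathbb E\widehat V)^{1/2}+\|\Delta_+\|_T+R\sqrt{3\kappa}.
$$

Next use $(\Delta_j)_+^2\le B(\Delta_j)_+$, bound $(\Delta_j)_+$ by the conditional expectation of the right side of (4), and exchange the sums over $i$ and $j$ within each batch. This gives

$$
\|\Delta_+\|_T^2\le\frac Bn\sum_i\mathbb E\int p_iH_i'\,d\mu\le B\|p\|\,\|H'\|\le B\sqrt{2\kappa}\,\big((\mathbb E\widehat W)^{1/2}+h\sqrt{3\kappa}\big).
$$

The last step is Lemma 3 with $T_i'$. It applies because $H_i'\le h$ is determined by $z_{G_i\cup T_i}$.

Substituting into (6) produces the first two terms of the claim and the remainder

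$$
\big(\sqrt6\,R+\sqrt2\,6^{1/4}\sqrt{Bh}+2\sqrt h\big)\kappa .
$$

As $2\sqrt{Bh}\le R$ and $B\ge\log2$, this is at most $(2.45+1.11+1.21)R\kappa\le5R\kappa$. ∎

*Proof of Theorem 1.* Fix $h,a,b>0$, and set $R=B+h$,

$$
\Xi=L-\widehat L-\frac{\widehat V}{2a}-\frac{B^2\widehat W}{4b^3},\qquad\beta=a+\tfrac32b+5R .
$$

By AM–GM,

$$
\sqrt{2\kappa V}\le\frac V{2a}+a\kappa,\qquad(8B^2W\kappa^3)^{1/4}\le\frac{B^2W}{4b^3}+\tfrac32b\kappa. \tag{7}
$$

Lemma 4 therefore gives $\mathbb E_\Pi[n\Xi/\beta]\le\mathrm{KL}(\Pi\|\mu^n)$ for every $\Pi$ supported on $\mathcal G=\{\widehat H\le h\}$. If $\mu^n(\mathcal G)>0$, the choice $d\Pi\propto\mathbb I_{\mathcal G}\,e^{n\Xi/\beta}d\mu^n$ shows that $\mathbb E_S[\mathbb I_{\mathcal G}\,e^{n\Xi/\beta}]\le1$. In all cases, $\mathbb E_S\exp(n\Xi\,\mathbb I_{\mathcal G}/\beta)\le2$ for every $f$.

Let $\Theta$ be a fixed set of at most $2n$ triples $(h,a,b)$. Integrate over $P$, apply Markov's inequality with a union bound over $\Theta$, and use (F1). With probability at least $1-\delta$, we get $\mathbb E_Q[\Xi\,\mathbb I_{\mathcal G}]\le\beta\epsilon$ for all $Q$ and all triples. Since $L-\widehat L\le B$ off $\mathcal G$,

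$$
L(Q)-\widehat L_S(Q)\le\frac V{2a}+\frac{B^2W}{4b^3}+\beta\epsilon+B\,Q(\widehat H>h), \tag{8}
$$

where $V=\mathbb E_Q[\widehat V\mathbb I_{\mathcal G}]\le R^2$ and $W=\mathbb E_Q[\widehat W\mathbb I_{\mathcal G}]\le h^2$.

It remains to choose $\Theta$. Inequality (2) is trivial unless $6R\epsilon<B$. In that case $n>12\log(4n)$, so $n\ge68$, $n\epsilon>5$ and $h/B<n/30$. There are at most $\log_2(n/15)\le1.1\,n^{1/4}$ such values of $h$. For each of them, include all

$$
a\in\tfrac R2\{1,\dots,\lfloor\sqrt n\rfloor\},\qquad b\in\tfrac R3\{1,\dots,\lfloor\tfrac54n^{1/4}\rfloor\}.
$$

Then $|\Theta|\le2n$. With $\kappa=\epsilon$, the right sides of (7) are minimized, and equal the left sides, at

$$
a^*=\sqrt{V/(2\epsilon)}\le R\sqrt{n/10},\qquad b^*=\big(B^2W/(2\epsilon)\big)^{1/4}\le\tfrac R2(n/10)^{1/4}.
$$

The grid contains some $a\in[a^*,a^*+R/2]$ and $b\in[b^*,b^*+R/3]$. Using them in (8) costs at most a further $R\epsilon$. Since $V\le\widehat V(Q)$ and $W\le\widehat W(Q)$, this proves (2). ∎

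### 3.2 Optimality of the Certificate

Call a measurable function $U'(S,Q)$ a *certificate* if, for every distribution of positive pairs, with probability at least $1-\delta$ we have $L(Q)\le U'(S,Q)$ for all $Q$. Let $U(S,Q)$ be the right side of (2), minimized over $h$.

We compare certificates on a selection problem that realizes any embedding law together with a divergence of $\log M$. Let $\mathcal X=(\mathbb S^{d-1})^M$, let $f_1,\dots,f_M$ be the coordinate maps, and let $P$ be uniform on them. For the point mass $Q_j$ at $f_j$, put

$$
t=\mathrm{KL}(Q_j\|P)+\log(1/\delta)=\log(M/\delta),\qquad\epsilon=\big(t+\log(4n)\big)/n .
$$

A *$\mu$-instance* is an index $j$ together with a data distribution for which $\mu_{f_j}=\mu$. When $M=1$, the only $\mu$-instance is $\mu$ itself. We assume $\delta\le1/10$ in this subsection. Both lower bounds rest on the following lemma.

**Lemma 5 (testing).** *Let $\mu\ll\nu$, and suppose that $\rho=\prod_{i=1}^n\frac{d\mu}{d\nu}(z_i)$ satisfies $\mu^n(\rho>e^t/100)\le1/20$. For every certificate $U'$ there is a $\mu$-instance on which $U'(S,Q_j)\ge L(\nu)$ with probability at least $3/4$.*

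*Proof.* Under $\mathbb P_0$, let the $M$ coordinates of each pair be independent with law $\nu$. Under $\mathbb P_j$, give coordinate $j$ the law $\mu$ instead. The ratios $\rho_j=d\mathbb P_j/d\mathbb P_0$ are independent under $\mathbb P_0$ and have mean one. With $\theta=e^t/100$, the variable $Y=\operatorname{avg}_j\min(\rho_j,\theta)$ thus has mean at most $1$ and variance at most $\theta/M$.

Let $A_j=\{U'(S,Q_j)<L(\nu)\}$ and $A=\bigcup_jA_j$. Then $\mathbb P_0(A)\le\delta$, and Cauchy–Schwarz gives

$$
\operatorname{avg}_j\mathbb P_j(A_j)\le\tfrac1{20}+\mathbb E_0[\mathbb I_AY]\le\tfrac1{20}+\delta+\sqrt{\delta\theta/M}\le\tfrac14 .
$$

Some $j$ therefore has $\mathbb P_j(A_j)\le1/4$. ∎

#### 3.2.1 First optimality result: finite samples

The population hub score $\gamma$ of a law $\mu$ is defined by

$$
\Gamma(z,y)=k\,\mathbb E_{X\sim\mu^{k-1}}\operatorname{avg}_v\log\Big(1+\frac{w(z,y)}{Z(z,X)}\Big),\qquad\gamma(y)=\int\Gamma(z,y)\,\mu(dz).
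$$

Let $\|\gamma\|_2$ be its $L^2(\mu)$ norm and $\|\gamma\|_\infty$ its maximum over all of $\mathcal Z$. Write $L=L(\mu)$ and

$$
\Omega=\|\gamma\|_2\sqrt\epsilon+\|\gamma\|_\infty\,\epsilon,\qquad\Lambda=\sqrt{BL\epsilon}+B\epsilon .
$$

Here $\Lambda$ is the order of the usual relaxation of the PAC-Bayes-kl bound for $n$ *independent* tuples. The next theorem identifies $\Omega$ as the additional price of in-batch negatives.

**Theorem 2 (Instance optimality).** *There is a universal constant $C$ such that the following holds. Let $N=n/3$, $t\ge\log(4n)$ and $n\ge Cm(t\log m+\tau^{-2})$. For every dimension $d$ and every law $\mu$ on $\mathcal Z$:*

*(i) On every $\mu$-instance, $\mathbb E|U(S,Q_j)-L|\le C(\Omega+\Lambda)$.*

*(ii) For every certificate $U'$ there is a $\mu$-instance on which $U'(S,Q_j)-L\ge(\Omega/C-\Lambda)_+$ with probability at least $3/4$.*

**Remark 3.** By Markov's inequality, on the instance in (ii) we have

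$$
U(S,Q_j)-L\lesssim\big(U'(S,Q_j)-L\big)+\Lambda
$$

with probability at least $1/2$. The competitor $U'$ may be designed for the particular $\mu$. It may also be any bound with an optimized worst-case constant.

The proof uses the identity $\log(1+x)=\int_0^\infty(1-e^{-sx})e^{-s}\,ds/s$. Let $\pi$ be the product of the uniform law on views and the measure $e^{-s}ds/s$. Suppressing $(v,s)$, put

$$
u(z,y)=1-e^{-sw(z,y)},\qquad\bar u=\bar u(z)=\int u(z,y)\,\mu(dy),\qquad a=1-\bar u .
$$

Independence of the negatives gives

$$
L=\iint(1-a^k)\,d\pi\,d\mu,\qquad\Gamma(z,y)=\int ka^{k-1}u(z,y)\,d\pi,\qquad\ell(z,\{y\})=\int u(z,y)\,d\pi. \tag{9}
$$

Since $ka^{k-1}(1-a)\le1-a^k$, for independent $z,y\sim\mu$ we have

$$
\Gamma\le kB,\qquad\mathbb E\,\Gamma(z,y)\le L,\qquad\mathbb E\,\ell(z,\{y\})\le L. \tag{10}
$$

Lemmas 6 and 7 assume the hypotheses of Theorem 2, with $C$ sufficiently large.

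**Lemma 6 (size of the statistics).** $\mathbb E\widehat V+\mathbb E\widehat W\lesssim\|\gamma\|_2^2+BL$ *and* $\mathbb E\widehat H\lesssim\|\gamma\|_\infty+B$.

*Proof.* There are three blocks, so it suffices to treat one block $G$ with its sets $T,T'$.

*Step 1: comparison with $\Gamma$.* For $l\in G\cup T$, let

$$
\widehat\Gamma_l(y)=k\operatorname{avg}_J\big[\ell(z_l,z_J+y)-\ell(z_l,z_J)\big],
$$

where $J$ runs over the $(k-1)$-subsets of $G-l$. Deleting the negative $z_i$ from the denominators can only increase $H_i$ and $H_i'$. Moreover, a uniform $J$ avoids two given indices with probability at least $1/2$. Using $\varphi(x)\le2\log(1+x)$, we obtain for all $i\in G$

$$
H_i\le8\operatorname{avg}_{l\in G}\widehat\Gamma_l,\qquad H_i'\le8\operatorname{avg}_{l\in T}\widehat\Gamma_l. \tag{11}
$$

Let $\hat u=\operatorname{avg}_{j\in G-l}u(z_l,z_j)$. Maclaurin's inequality gives $\operatorname{avg}_J\prod_{j\in J}(1-u(z_l,z_j))\le(1-\hat u)^{k-1}$. Hence

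$$
\widehat\Gamma_l(y)\le\int k(1-\hat u)^{k-1}u(z_l,y)\,d\pi .
$$

We claim that $k(1-\hat u)^{k-1}\lesssim ka^{k-1}+\xi_l$, where $\xi_l\ge0$ is determined by $(v,s,z_l,z_G)$ and $\mathbb E[\xi_l^2\mid z_l]\lesssim1$. For $k$ below a universal constant, take $\xi_l=k$. For larger $k$, put $x=(k-1)\bar u$ and $\hat x=(k-1)\hat u$. Apply (F5) conditionally on $z_l$, noting that the hypotheses give $N-1\ge8k\log^2k$.

- If $x\le2\log k$, then $\hat x\ge x-1$ except with probability at most $k^{-2}$. When this holds, $(1-\hat u)^{k-1}\le e^{1-x}\lesssim a^{k-1}$, because $a^{k-1}\ge e^{-x-x^2/(k-1)}$.
- If $x>2\log k$, then $\hat x\ge x/2$ except with probability at most $k^{-2}$. When this holds, $k(1-\hat u)^{k-1}\le1$.

So we may take $\xi_l=k$ on the exceptional event and $\xi_l=1$ elsewhere. Therefore

$$
\widehat\Gamma_l(y)\lesssim\Gamma(z_l,y)+\int\xi_l\,u(z_l,y)\,d\pi. \tag{12}
$$

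*Step 2: second moments.* Below, $l$ is averaged over $G$ or over $T$, both of size $N$. Let $y\sim\mu$ be independent of the sample. By (10),

$$
\mathbb E\big(\operatorname{avg}_l\Gamma(z_l,y)\big)^2\le\|\gamma\|_2^2+kBL/N .
$$

By Cauchy–Schwarz, (9) and (10),

$$
\mathbb E\Big(\int\xi_l\,u(z_l,y)\,d\pi\Big)^2\le B\,\mathbb E\int\xi_l^2\,u(z_l,y)\,d\pi\lesssim BL .
$$

Also $D_i(y)_+\le\operatorname{avg}_{I\ni i}\ell(y,z_{I-i})+H_i(y)$, and $\mathbb E\ell^2\le BL$. In $\widehat V$ and $\widehat W$, each score is evaluated at a point independent of the data defining it. Together with (11) and (12), this proves the first assertion.

*Step 3: maxima.* We have $u\le1-\exp(-se^{2/\tau})$, and the $\pi$-integral of the right side is at most $B$. So the maximum over $y$ of the last term in (12) has expectation $\lesssim B$.

For the first term we use Gaussian posteriors, a device from [18]. Extend $\Gamma(z,\cdot)$ to $\mathbb R^{2d}$ by its defining formula, and let $\bar\Gamma=\min(\Gamma,kB)$. Replacing $y\in\mathcal Z$ by $\zeta\sim\mathcal N(y,\tau^2I)$ adds independent standard normal variables to the two values of $\log w(z,y)$. Consequently,

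$$
\tfrac14\Gamma(z,y)\le\mathbb E_\zeta\bar\Gamma(z,\zeta)\le\sqrt e\,\Gamma(z,y).
$$

The left inequality holds because both normal variables are positive with probability $1/4$. The right one follows from Jensen's inequality and $\log(1+\sqrt e\,x)\le\sqrt e\log(1+x)$.

Since $e^x\le1+2x$ on $[0,1]$, the variable

$$
F(\zeta)=\frac1{kB}\sum_l\Big[\bar\Gamma(z_l,\zeta)-2\int\bar\Gamma(z,\zeta)\,\mu(dz)\Big]
$$

satisfies $\mathbb E_Se^{F(\zeta)}\le1$ for each $\zeta$. Every $\mathcal N(y,\tau^2I)$ with $y\in\mathcal Z$ has divergence $\tau^{-2}$ from $\mathcal N(0,\tau^2I)$. By (F1) and Jensen's inequality, $\mathbb E_S\max_y\mathbb E_\zeta F(\zeta)\le\tau^{-2}$. Hence

$$
\mathbb E\max_y\operatorname{avg}_l\Gamma(z_l,y)\le8\sqrt e\,\|\gamma\|_\infty+\frac{4kB}{N\tau^2}\lesssim\|\gamma\|_\infty+B .
$$

With (11) and (12), this proves the second assertion. ∎

**Lemma 7 (a nearby law with larger loss).** *There is a law $\nu$ that satisfies the hypothesis of Lemma 5 and has $L(\nu)\ge L+\Omega/80-3\Lambda$.*

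*Proof.* Let $\epsilon_0=t/(10n)$, so that $\epsilon/20\le\epsilon_0\le\epsilon$. Let $\lambda$ be the sum of the measure $\sqrt{\epsilon_0}\,(\gamma/\|\gamma\|_2)\,\mu$ and an atom of mass $\epsilon_0$ at a maximizer of $\gamma$. Its total mass $r$ satisfies $r\le\sqrt{\epsilon_0}+\epsilon_0\le1/4$. Put $\nu=(1-r)\mu+\lambda$.

*Closeness.* Let $x=\sqrt{\epsilon_0}\,\gamma/\|\gamma\|_2-r\ge-1/4$. Then $\int x\,d\mu=-\epsilon_0$ and $\int x^2d\mu\le2\epsilon_0$. Moreover,

$$
d\mu/d\nu\le(1+x)^{-1}\le1-x+2x^2 .
$$

Thus $\mathbb E_{\mu^n}\rho\le(1+5\epsilon_0)^n\le e^{t/2}$. Markov's inequality gives $\mu^n(\rho>e^t/100)\le100e^{-t/2}\le50/\sqrt n\le1/20$.

*Increase of the loss.* The function $\Phi(x)=1-(1-x)_+^k$ is concave and nondecreasing, with $\Phi(0)=0$. Let $b=\int u(z,y)\,\lambda(dy)$. Applying (9) to $\nu$ and using $\nu\ge(1-r)\mu$ for the anchor,

$$
L(\nu)\ge(1-r)\iint\Phi\big((1-r)\bar u+b\big)\,d\pi\,d\mu\ge(1-r)^2\iint\Phi(\bar u+b)\,d\pi\,d\mu .
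$$

We claim that $\Phi(\bar u+b)-\Phi(\bar u)\ge\frac12(ka^{k-1}-1)b$. This is clear if $ka^{k-1}\le1$. Otherwise $k\ge2$, $a\ge1/2$ and $\bar u\le2\log(k)/k$. Cauchy–Schwarz gives $b\le\epsilon_0+\sqrt{\epsilon_0\bar u}$, so

$$
kb\le k\epsilon_0+\sqrt{2k\epsilon_0\log k}\le1/4 .
$$

It follows that $a^k-(a-b)^k\ge kb(a-b)^{k-1}\ge kba^{k-1}(1-2kb)\ge\frac12kba^{k-1}$, which proves the claim.

Put $\ell_1(y)=\int\ell(z,\{y\})\,\mu(dz)$. Integrating the claim and using (9),

$$
L(\nu)\ge L-2rL+\tfrac14\int\gamma\,d\lambda-\tfrac12\int\ell_1\,d\lambda .
$$

Here $\int\gamma\,d\lambda=\sqrt{\epsilon_0}\|\gamma\|_2+\epsilon_0\|\gamma\|_\infty\ge\Omega/20$. Since $\ell_1\le B$ and $\int\ell_1^2\,d\mu\le BL$, we have $\int\ell_1\,d\lambda\le\Lambda$. Finally, $rL\le\Lambda$. ∎

*Proof of Theorem 2.* For (i), take the smallest admissible $h\ge\widehat H$ in (2), so that $h\le B+2\widehat H$. By Remark 1,

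$$
0\le U(S,Q_j)-\widehat L\lesssim\sqrt{(\widehat V+\widehat W)\epsilon}+(B+\widehat H)\epsilon .
$$

By Lemma 6, the right side has expectation $\lesssim\Omega+\Lambda$. Inequality (3) with $A=\{i\}$ and (F4) give $\operatorname{Var}\widehat L\le\mathbb E\widehat V/n$. Hence $\mathbb E|\widehat L-L|\lesssim\Omega+\Lambda$ as well.

For (ii), apply Lemma 5 with the law from Lemma 7 if $\Omega>240\Lambda$, and with $\nu=\mu$ otherwise. ∎

#### 3.2.2 Second optimality result: the exact constant

Let $\bar w(z)=\int w(z,y)\,\mu(dy)$, and define

$$
\psi(y)=\operatorname{avg}_v\Big[\log\bar w(y)+\int\frac{w(z,y)}{\bar w(z)}\,\mu(dz)\Big],\qquad\sigma^2=\operatorname{Var}_\mu\psi .
$$

The two terms of $\psi$ are the influence of $y$ as an anchor and as a negative. The next result needs only three batches and includes the empirical loss of [1], for which $N=m$.

**Theorem 3 (Exact leading constant).** *Fix $\tau$ and $\mu$ with $\sigma>0$. Let $n,m\to\infty$ with $m\le N\le n/3$, $t/\log n\to\infty$ and $t\log^2(m)/n\to0$.*

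*(i) On $\mu$-instances, $\big(U(S,Q_j)-L(\mu)\big)\big/\sqrt{2t/n}\to\sigma$ in probability.*

*(ii) Let $\alpha\in(0,1)$. For all large $n$ and every certificate $U'$, there is a $\mu$-instance on which $U'(S,Q_j)-L(\mu)\ge\alpha\sigma\sqrt{2t/n}$ with probability at least $3/4$.*

*Proof.* Constants in $O(\cdot)$ may depend on $\tau$ and $\mu$. We have $e^{-2/\tau}\le w\le e^{2/\tau}$. Also $w/Z\le e^{2/\tau}/m$ whenever $Z$ contains $k$ negatives.

(i) It follows that $\widehat H$ and $\widehat W$ are $O(1)$. Since $B^2\epsilon\to0$, the last three terms of (2) are $o(\sqrt\epsilon)$ for $h=B$.

For $m\ge e^{2/\tau}$, the function $\varphi$ acts as the identity in $D_i$. For an anchor $z$ independent of $X\sim\mu^k$, we have $Z(z,X)/k=\bar w(z)+O(m^{-1/2})$ in $L^2$. Substitute this into $D_i(z_l)$ for $l\in T_i$. Given $z_i$ and $z_l$, the sum over $j$ becomes an average of $k$ bounded i.i.d. terms. Averaging over $I$ does not increase the $L^2$ error, so

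$$
D_i(z_l)=\psi(z_l)-\psi(z_i)+O(m^{-1/2})\quad\text{in }L^2,
$$

uniformly in $i$ and $l$. The law of large numbers, first in $l$ and then in $i$, gives

$$
\widehat V\to\iint(\psi(y)-\psi(z))_+^2\,\mu(dy)\,\mu(dz)=\sigma^2
$$

in probability. As before, $\operatorname{Var}\widehat L\le\mathbb E\widehat V/n=O(1/n)$. Since $t\to\infty$ and $\epsilon\sim t/n$, part (i) follows.

(ii) Let $\tilde\psi=(\psi-\int\psi\,d\mu)/\sigma$, which is bounded, and let $\nu_\eta=(1+\eta\tilde\psi)\mu$ for small $\eta$. Differentiate the product measure $\nu_\eta^m$ and use $\int\tilde\psi\,d\mu=0$ to subtract terms that do not depend on $y$. This gives

$$
\frac{d}{d\eta}L(\nu_\eta)=\int\tilde\psi(y)\Big[\mathbb E_{X\sim\nu_\eta^k}\,\ell(y,X)-\log k+\gamma_\eta(y)\Big]\mu(dy),
$$

where $\gamma_\eta$ is the population hub score of $\nu_\eta$. By the same approximation of $Z/k$, the bracket equals $\psi(y)+O(m^{-1/2}+|\eta|)$ uniformly in $y$. Hence $L(\nu_\eta)-L(\mu)=\eta(\sigma+o(1))$ as $\eta\to0$ and $m\to\infty$.

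Choose $\alpha'\in(\alpha,1)$ and $\eta=\alpha'\sqrt{2t/n}$. Under $\mu^n$, the variable $\log\rho=-\sum_i\log(1+\eta\tilde\psi(z_i))$ has mean $(\alpha'^2+o(1))t$ and variance $O(t)$. By Chebyshev's inequality, $\mu^n(\rho>e^t/100)\to0$. Lemma 5 completes the proof. ∎

**Remark 4.** If $\mu$ is invariant under exchanging the two views, the alternatives $\nu$ in both lower bounds can be chosen invariant too. In Lemma 7, place the atom at a maximizer with $y^1=y^2$. It then suffices that $U'$ be valid for exchangeable pairs.

## 4 Evaluating the Certificate

This section is analytical. We report no training experiments.

**Computation.** The statistics $\widehat V$ and $\widehat W$ are finite sums, and for $N=m$ each index lies in a single batch. The maximum defining $\widehat H$ is a nonconvex problem, but (2) remains valid with any upper bound on $\widehat H$. For a fixed view, each hub score has the form

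$$
F(y)=\sum_a\omega_a\,\varphi\big(c_ae^{\langle x_a,y\rangle/\tau}\big),
$$

with known unit vectors $x_a$ and known $\omega_a,c_a>0$. For every unit vector $y$,

$$
F(y)\le\min\bigg\{e^{1/(2\tau)}\Big(\sum_{a,b}\omega_a\omega_bc_ac_be^{\langle x_a,x_b\rangle/\tau}\Big)^{1/2},\ \ \Big[\Big(\sum_a\omega_ac_a\Big)^{1/2}+\frac1{2\tau}\Big\|\sum_a\omega_ax_ax_a^\top\Big\|_{\mathrm{op}}^{1/2}\Big]^2\bigg\}.
$$

The first bound follows from $\varphi(x)\le x$ and Cauchy–Schwarz for the positive definite kernel $e^{\langle x,y\rangle/\tau}$. The second follows from Minkowski's inequality, because $s\mapsto\sqrt{\varphi(e^s)}$ is $\frac12$-Lipschitz.

**Clustered embeddings.** Take $N=m$ and a posterior concentrated on an encoder that sends both views of each pair to the same one of $K$ unit vectors. Suppose that every batch contains at least $m/(2K)$ pairs of each kind. Every anchor from the sample then has $w\le1$ and $m/(2K)\le Z\le m$. Hence

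$$
\widehat H\le2K,\qquad\widehat W\le4K^2,\qquad\widehat V^{1/2}\le2K+\log(2K).
$$

The width of (2) is $\lesssim K\sqrt\epsilon+(K+B)\epsilon$, so its leading term is free of $m$ and $\tau$. The width of (1) is of order $C_0\sqrt\epsilon$, and $C_0\to4/\tau+e^{2/\tau}-1$ as $m\to\infty$.

**Arbitrary embeddings.** Every sample satisfies $\widehat H\le k\varphi(e^{2/\tau}/m)\le1+2C_0$. For a fixed encoder, the hub scores at an independent point have mean at most $2\iint ka^k(1-a)\,d\pi\,d\mu\le2L$. Therefore $\mathbb E\widehat V+\mathbb E\widehat W\lesssim(B+C_0)L$. For the point mass at that encoder, the expected width of (2) is

$$
\lesssim\sqrt{(B+C_0)L\epsilon}+(B+C_0)\epsilon .
$$

Thus, with no assumption on the data, $C_0$ enters the leading term only through its square root.

## 5 Discussion and Future Work

The cost of in-batch negatives can be measured on the sample, and the measured cost matches what any valid certificate must pay in the regimes of Theorems 2 and 3.

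**Scope of the optimality results.** Theorems 2 and 3 concern point-mass posteriors among $M$ candidates, and certificates that allow an encoder to output any unit vector. Theorem 2 also needs the reshuffled loss, a constant-factor approximation of $\widehat H$, and a number of batches of order $t\log m+\tau^{-2}$. With fewer batches, Theorem 1 remains valid, but we do not know whether it is optimal in finite samples. We also leave open how far the additive term $\Lambda$ can be reduced.

**Lower-order terms.** We have not optimized the constant $6$ in (2). The term of order $\epsilon^{3/4}$ arises when an anchor and some of its negatives are replaced together, and it may be removable.

**PAC-Bayes learning.** For fixed $h,a,b$, the certificate (8) is a posterior average plus a multiple of $\mathrm{KL}(Q\|P)$. It suggests a training objective that penalizes hubs. Evaluating this objective, and the numerical value of (2) on trained networks, is left for future work.
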